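\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbb{M}_{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fR}{\mathfrak{R}}

\begin{document}

\title{\bfseries An exact threshold for testing LRD in Gaussian functional time series on two--point homogeneous manifolds with unknown orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long range dependence (LRD) is tested in an isotropic Gaussian functional time series on a compact two--point homogeneous space of dimension $d\geq 2$. Each of the $T$ frames is recorded up to harmonic degree $N$, and is displaced by its own unknown isometry. The autocorrelations follow a power law with a remainder of relative order $\tau^{-\beta}$. Under the alternative, all memory exponents are at least $a$.

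As $N,T\to\infty$, the $D\asymp N^{d}$ non--constant harmonics undergo an all--or--nothing transition at an explicit value $a_{N}$, whose constant involves the dimension of the isometry group. Below $a_{N}$, the minimax risk is asymptotically that of the series of spatial means alone. Above $a_{N}$ it tends to zero, provided that $aT^{\beta}\to\infty$. The minimax separation rate is found for all $N$ and $T$: losing the orientations turns the effective sample size $TD$ into $T+D/\log N$. The optimal test involves an exponentially large search. A polynomial time test attains a slower rate, whose exponent cannot be improved by low--degree polynomials.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:}

\noindent{\em Primary.} 62M07, 62M10, 62C20. {\em Secondary.} 60G60, 62R10, 43A85

\section{Introduction}

A sequence of random fields on a sphere does not always come with a common system of coordinates. A fluctuating vesicle tumbles while it is filmed, an anatomical surface is scanned in a different pose on each occasion, and the patterns on a star are carried by an irregular rotation. Temporal dependence is measured by comparing frames. In these situations the frames have to be aligned first, and the only information available for aligning them is that same dependence. This paper determines when long range dependence (LRD) can be detected in spite of this circularity.

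For real--valued series, a semiparametric test of short range dependence (SRD) is given in \cite{LR}. The optimal rate for the memory parameter is $T^{-\beta/(2\beta+1)}$ under a second order condition of index $\beta$ (see \cite{GRS}). LRD in curve time series is studied in \cite{LRS}, and in object--valued series in \cite{SXS}. A spectral model with an LRD operator is introduced in \cite{RM}, and developed on manifolds in \cite{ORM}. In that model each eigenspace of the Laplace--Beltrami operator has its own memory exponent $\alpha(n)$.

Our starting point is the testing problem of Ruiz--Medina and Crujeiras \cite{RMC}, extended to discretely observed data in \cite{RMC2}. They test SRD against the alternative that all the $\alpha(n)$ exceed a positive constant, for series whose spectral density operators are invariant under the isometry group $G$. Their frames share one orientation. If the frames are instead rotated independently and uniformly, all non--constant harmonics become serially uncorrelated, and their spectral density operator carries no trace of the memory.

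We treat this testing problem with unknown orientations. The series is Gaussian and isotropic, and the manifold is two--point homogeneous, of dimension $d\geq2$. The autocorrelations satisfy the second order condition (\ref{class}) below, with index $\beta$, remainder constant $L$ and least amplitude $\kappa$. Let $N$ be the largest observed degree, $D\asymp N^{d}$ the number of non--constant harmonics, and $a$ the lower bound on the exponents under the alternative. The critical value of $a$ is
\begin{equation}
a_{N}=\frac{1}{\kappa}\left[\frac{(1+\beta)(1+2\beta)}{\beta^{2}}\,L^{1/\beta}\,\frac{\dim G\,\log N}{D}\right]^{\beta/(2\beta+1)}.
\label{aN}
\end{equation}

Theorem \ref{th1} concerns $N,T\to\infty$. If $a\leq(1-\eta)a_{N}$, the whole field is worth no more, in minimax risk, than its spatial mean. If $a\geq(1+\eta)a_{N}$ and $aT^{\beta}\to\infty$, the minimax risk tends to zero. Theorem \ref{th2} gives the separation rate for all $N$ and $T$:
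\begin{equation}
a^{*}_{T,N}=\max\left\{\left(T+\frac{D}{\log N}\right)^{-\beta/(2\beta+1)},\ T^{-\beta}\right\}.
\label{rate}
\end{equation}
With known orientations, the sum in (\ref{rate}) is replaced by the product $TD$. Theorem \ref{th3} gives a polynomial time test, and evidence of a gap between what is statistically and computationally possible.

The closest earlier results concern independent data. Orbit recovery deals with noisy rotated copies of one template (see \cite{BBKNPW}, and \cite{BEKK} for spherical functions). For cyclic shifts of a high--dimensional template, \cite{RBO} locates a transition where the signal--to--noise ratio is twice the logarithm of the order of the group. Formula (\ref{aN}) expresses a balance of the same kind. In multi--frequency synchronization, each pair of group elements is measured with independent noise. Statistical bounds for that model are given in \cite{PWBM}, and low--degree bounds in \cite{KBK}. Our model has neither a template nor independent pairwise measurements. At the threshold, the least favourable series has no two frames that are correlated strongly enough to be aligned with each other.

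The lower bound uses the conditional second moment method, in the spirit of \cite{BMVVX}. To reach the exact constant, the conditioning is imposed on every family of local clusters of frames. The upper bound uses sequential decoding on some scales to produce a short list of alignments, which is then checked on independent scales. That a sequential decoder reaches the information threshold recalls threshold saturation in spatially coupled codes (see \cite{KRU}). The computational lower bound follows the low--degree method (see \cite{KWB}).

Sections \ref{back} and \ref{HT} set up the model and the hypotheses. Section \ref{prel} contains the preliminary estimates and the test attached to a list of alignments. Section \ref{LRD} studies the two sides of the threshold. The main theorems are in Section \ref{main}, and Section \ref{final} discusses their scope. All proofs are collected in the Appendix.

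\subsection{Background}
\label{back}

Let $\M$, $d\geq2$, be a connected compact two--point homogeneous space, that is, a sphere or a projective space. Let $\nu$ be its invariant probability measure, and $d_{\mathbb M}$ its geodesic distance, scaled to diameter $\pi$. The isometry group $G$ is a compact Lie group, with identity $e$ and dimension $q$. Let $Z$ consist of $e$ and the antipodal map if $\M$ is a sphere, and let $Z=\{e\}$ otherwise.

The real eigenspaces $\mathcal{H}_{n}$, $n\geq0$, of the Laplace--Beltrami operator have dimensions $\Gamma_{n}\asymp(n+1)^{d-1}$ and eigenvalues of order $n^{2}$. The group acts on $\mathcal{H}_{n}$ by an orthogonal representation $\pi_{n}$, with character $\chi_{n}$. We write $gf$ for $\pi_{n}(g)f$. Two classical facts are used (see \cite{Gine}; \cite{Helgason}).
\begin{itemize}
\item The $\pi_{n}$ are absolutely irreducible and inequivalent. Hence the $\chi_{n}$ are orthonormal for the Haar probability measure, and $\chi_{0}=1$.
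\item The reproducing kernel of $\mathcal{H}_{n}$ is $\Gamma_{n}\varphi_{n}(x,y)$, where $\varphi_{n}(x,y)=P_{n}^{(\mathsf a,\mathsf b)}(\cos d_{\mathbb M}(x,y))/P_{n}^{(\mathsf a,\mathsf b)}(1)$ is a normalized Jacobi polynomial. Here $\mathsf a=(d-2)/2$. For spheres $\mathsf b=\mathsf a$, and otherwise $-1/2\leq\mathsf b\leq\mathsf a-1/2$.
\end{itemize}
The map $\iota(x)=\varphi_{1}(x,\cdot)\in\mathcal{H}_{1}$ is analytic, injective and equivariant, so $\pi_{1}$ is faithful. We give $G$ the bi--invariant metric $\dist(g,g')=\|\pi_{1}(g)-\pi_{1}(g')\|$. A ball of radius $r\leq1$ has Haar measure of order $r^{q}$. For $N\geq2$, put
\begin{equation}
D=\sum_{n=1}^{N}\Gamma_{n}\asymp N^{d},\qquad \chi=\sum_{n=1}^{N}\chi_{n},\qquad\mbox{so that}\quad\int_{G}\chi=0,\quad\int_{G}\chi^{2}=N.
\label{chi}
\end{equation}

Let $\{X_{t},\ t\in\mathbb{Z}\}$ be a centered stationary isotropic Gaussian sequence in $L^{2}(\M,\nu)$. Its projections $X_{n,t}$ on the spaces $\mathcal{H}_{n}$ are independent across the scales $n$. The $\Gamma_{n}$ coordinates at scale $n$ are independent copies of a scalar stationary series, with unknown variance $\sigma_{n}^{2}>0$ and autocorrelation $\rho_{n}$. The data are
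\begin{equation}
Y_{n,t}=u_{t}X_{n,t},\qquad 0\leq n\leq N,\quad 1\leq t\leq T,
\label{data}
\end{equation}
where the $u_{t}\in G$ are unobserved. Note that $Y_{0,t}=X_{0,t}$ is the spatial mean.

We take the $u_{t}$ to be independent, Haar distributed, and independent of $X$. This is the least favourable case. Indeed, arbitrary isometries, even if they depend on $X$, are reduced to it by applying a further independent Haar isometry to each frame.

\subsection{Hypothesis testing}
\label{HT}

Fix $\beta,L>0$, $0<\kappa\leq\overline{\kappa}$ and $L_{\alpha}\in(0,1)$. We assume that, for $0\leq n\leq N$ and some $\kappa_{n}\in[\kappa,\overline{\kappa}]$,
\begin{equation}
\left|\rho_{n}(\tau)-\kappa_{n}\alpha(n)\tau^{\alpha(n)-1}\right|\leq L\tau^{\alpha(n)-1-\beta},\qquad\tau\geq1.
\label{class}
\end{equation}
This is a quantitative time domain form of the spectral model $M_{n}(\omega)|\omega|^{-\alpha(n)}$ of \cite{RMC}. For instance, fractionally integrated ARMA models of bounded orders, with roots bounded away from the unit circle, satisfy it with $\beta=2$ and suitable constants. The hypotheses are
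\begin{eqnarray*}
H_{0}:&&\alpha(n)=0,\quad 0\leq n\leq N,\\
H_{1}(a):&&a\leq\alpha(n)\leq L_{\alpha},\quad 0\leq n\leq N.
\end{eqnarray*}
The minimax risk over randomized tests $\Psi$ based on (\ref{data}) is
$$
\fR_{T,N}(a)=\inf_{\Psi}\left[\sup_{H_{0}}E\Psi+\sup_{H_{1}(a)}E(1-\Psi)\right].
$$
It is nonincreasing in $a$. The risk for the spatial means alone is $\fR_{T,0}(a)$.

Limits are taken as $T\to\infty$, with $N$ and $a$ depending on $T$, and are uniform over the hypotheses. Constants $c,C>0$ may depend on $\M$, on the constants of the class, and on the constants in the assumptions of each statement. Dependence on an auxiliary parameter is shown by a subscript. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\HS}$.

The remainder in (\ref{class}) can cancel a memory of size $a$ up to the lag $\ell=(L/\kappa a)^{1/\beta}$. The weakest alternative is thus given by $\rho^{a}(0)=1$ and
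$$
\rho^{a}(\tau)=\rho^{a}(-\tau)=\kappa a\,\tau^{a-1}\left(1-(\ell/\tau)^{\beta}\right)_{+},\qquad\tau\geq1.
$$
It satisfies (\ref{class}) with exponent $a$. Under $H_{1}(a)$,
\begin{equation}
\rho_{n}(\tau)\geq\rho^{a}(\tau)\quad\mbox{for all }\tau\geq\ell.
\label{dom}
\end{equation}
For small $a$, $\rho^{a}$ is an autocorrelation function. Indeed, the sequence $1/2,\kappa a,\kappa a2^{a-1},\dots$ is convex and decreases to zero, so it is positive definite. Subtracting it from $\rho^{a}$ leaves $1/2$ at the origin and absolute sum $O(a\log\ell)=o(1)$ elsewhere, which is also positive definite.

Put $w_{\tau}=\rho^{a}(\tau)^{2}$ for $\tau\neq0$, $w_{0}=0$, and $\eps=\sum_{\tau\geq1}w_{\tau}$. As $a\to0$ we have $\ell^{a}\to1$, and comparison with $\int_{1}^{\infty}x^{-2}(1-x^{-\beta})^{2}dx$ gives
\begin{equation}
\eps\sim\frac{2\beta^{2}}{(1+\beta)(1+2\beta)}\frac{(\kappa a)^{2}}{\ell}\asymp\ell^{-2\beta-1},\qquad
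\frac{D\eps}{2q\log N}\sim\left(\frac{a}{a_{N}}\right)^{2+1/\beta}.
\label{eps}
\end{equation}
Moreover, for small $a$ and all $Q\geq1$,
\begin{equation}
\max_{\tau}w_{\tau}\leq C\eps/\ell,\qquad\sum_{\tau>Q\ell}w_{\tau}\leq C\eps Q^{-1/2}.
\label{w}
\end{equation}
The threshold therefore reads $D\eps/2=q\log N$. Informally, the left side is the information that the past holds about one frame. The right side is the information needed to specify an orientation to precision $1/N$.

\section{Preliminary results}
\label{prel}

The first lemma says that scale $n$ resolves orientations to precision $1/n$.

\begin{lemma}
\label{lchar}
(i) $\|\pi_{n}(g)-I\|\leq Cn\dist(g,e)$ for all $n$ and $g$.

(ii) For every $\delta>0$ there is $R_{\delta}$ such that $|\chi_{n}(g)|\leq\delta\Gamma_{n}$ whenever $n\dist(g,Z)\geq R_{\delta}$.
\end{lemma}

\noindent\textbf{Proof}. See Appendix \ref{A1}.

\medskip

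Fix a small $\theta>0$. Let $\cG\subset G$ be a maximal $\theta/N$--separated set containing $e$, so that $|\cG|\leq C_{\theta}N^{q}$. Let $g^{*}_{t}$ be a point of $\cG$ nearest to $u_{t}^{-1}$. We call $g^{*}\in\cG^{T}$ the \emph{true alignment}. By Lemma \ref{lchar}(i),
\begin{equation}
\|\pi_{n}(g_{t}^{*}u_{t})-I\|\leq C\theta\leq1/8,\qquad n\leq N.
\label{near}
\end{equation}

A nonempty set $\cN$ of scales is \emph{admissible} if it is a singleton or is contained in $(\theta N,N]$. Write $\Delta=\sum_{n\in\cN}\Gamma_{n}$. The variances are estimated by $\widehat{\sigma}_{n}^{2}=(T\Gamma_{n})^{-1}\sum_{t}\|Y_{n,t}\|^{2}$, and we put $\lambda_{n}=\sigma_{n}^{2}/\widehat{\sigma}_{n}^{2}$. For a symmetric $T\times T$ matrix $W$ with zero diagonal, and $g\in G^{T}$, define a statistic and its centering by
\begin{eqnarray*}
\widehat{S}(g)&=&\sum_{n\in\cN}\widehat{\sigma}_{n}^{-2}\sum_{s<t}W_{st}\langle g_{s}Y_{n,s},g_{t}Y_{n,t}\rangle,\\
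\mu(g)&=&\sum_{n\in\cN}\lambda_{n}\sum_{s<t}W_{st}\,\rho_{n}(t-s)\,\chi_{n}\left((g_{s}u_{s})^{-1}g_{t}u_{t}\right).
\end{eqnarray*}

\begin{lemma}
\label{ldev}
Assume $H_{0}$ or $H_{1}(a)$, condition on $(u_{t})$, and let $\cN$ be admissible. Then $\sum_{n\in\cN}(\lambda_{n}-1)^{2}\to0$ in probability.

Let $\cC\subset G^{T}$ be nonrandom, with $\log|\cC|\leq H$, $H\to\infty$ and $H\|W\|^{2}=o(\Delta\|W\|_{\HS}^{2})$. Suppose that the matrices $(\rho_{n}(s-t))$, $n\in\cN$, restricted to the times at which $W$ has a nonzero row, have norm at most $\varsigma=O(1)$. Then, with probability tending to one,
$$
\max_{g\in\cC}|\widehat{S}(g)-\mu(g)|\leq(\varsigma+o(1))\,\|W\|_{\HS}\sqrt{\Delta H}.
$$
\end{lemma}

\noindent\textbf{Proof}. See Appendix \ref{A2}.

\medskip

Let $m=\lceil8^{1/\beta}\ell\rceil$, so that $Lm^{-\beta}\leq\kappa a/8$. Take $W_{st}=1$ if $m\leq|s-t|<2m$, and $W_{st}=0$ otherwise. The test attached to a list $\cC$ of alignments is
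\begin{equation}
\Psi_{\cN,\cC}=\mathbb{I}\left\{\max_{g\in\cC}\widehat{S}(g)>\frac{\kappa a\Delta p_{m}}{2}\right\},\qquad p_{m}=\sum_{\tau=m}^{2m-1}\frac{T-\tau}{\tau}.
\label{test}
\end{equation}

\begin{proposition}
\label{ptest}
There is $c_{0}>0$ with the following property. Let $a\to0$, $\ell=o(T)$ and $T\Delta\eps\to\infty$, with $\cN$ admissible. Let $\cC$ be computed from the data at scales outside $\cN$, and satisfy $\log|\cC|\leq c_{0}T\Delta\eps$. Then $E\Psi_{\cN,\cC}\to0$ under $H_{0}$, and $E(1-\Psi_{\cN,\cC})\leq P(g^{*}\notin\cC)+o(1)$ under $H_{1}(a)$.

In addition, $\fR_{T,0}(a)\to0$ whenever $a\to0$ and $T\eps\to\infty$.
\end{proposition}

\noindent\textbf{Proof}. See Appendix \ref{A3}.

\section{Likelihood asymptotics and alignment under LRD}
\label{LRD}

Let $\mathbb{H}=(\mathcal{H}_{1}\oplus\dots\oplus\mathcal{H}_{N})^{T}$, on which $h\in G^{T}$ acts frame by frame. Let $K$ be the operator on $\mathbb{H}$ with blocks $\rho^{a}(s-t)I$ for $s\neq t$, and zero diagonal blocks. Put $K^{h}=hKh^{-1}$. Take all $\sigma_{n}=1$. The non--constant part of the data then has law
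$$
P_{0}=\mathrm{N}(0,I)\qquad\mbox{or}\qquad\overline{P}=\int_{G^{T}}\mathrm{N}(0,I+K^{h})\,dh,
$$
according as the scales $1,\dots,N$ are white noise or have autocorrelation $\rho^{a}$. These laws are compared through
\begin{equation}
F_{1}(h)=\tr(KK^{h})=2\sum_{t}\phi_{t},\qquad\phi_{t}=\sum_{s<t}w_{t-s}\chi(h_{s}^{-1}h_{t}),
\label{F1}
\end{equation}
and $F_{2}(h)=\tr((KK^{h})^{2})$. Integration over $h$ is denoted by $E_{h}$.

\begin{lemma}
\label{lmom}
Let $a\to0$, $T\eps=O(1)$ and $D\eps\leq\ell^{1-\eta}$, for a fixed $\eta>0$. There is $c>0$ such that, for large $T$, $(E_{h}|F_{1}|^{p})^{1/p}\leq\ell^{-c}$ for all $1\leq p\leq\ell^{c}$. Moreover, $E_{h}F_{2}^{p}\leq E_{h}F_{1}^{2p}$ for every integer $p\geq1$.
\end{lemma}

\noindent\textbf{Proof}. See Appendix \ref{B1}.

\medskip

Below the threshold, the rotated LRD series cannot be told from white noise.

\begin{proposition}
\label{plow}
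Let $a\to0$, $T\eps=O(1)$ and $D\eps\leq2(1-\eta)q\log N$, for a fixed $\eta\in(0,1)$. Then the total variation distance between $\overline{P}$ and $P_{0}$ tends to zero.
\end{proposition}

\noindent\textbf{Proof}. See Appendix \ref{B2}.

\medskip

Above the threshold, the true alignment can be confined to a short list, under every alternative.

\begin{proposition}
\label{plist}
Let $a\to0$, $\ell=o(T)$ and $D\eps\geq2(1+\eta)q\log N$, for a fixed $\eta>0$. Let $\theta$ be small enough, depending on $\eta$. For every fixed $\delta>0$ there is a list $\cC\subset\cG^{T}$, computed from the scales in $(2\theta N,N]$, such that
$$
\log|\cC|\leq(\delta q+o(1))T\log N
$$
for all data, and $P(g^{*}\in\cC)\to1$ under $H_{1}(a)$.
\end{proposition}

\noindent\textbf{Proof}. See Appendix \ref{B3}.

\section{An optimal test for LRD on $\M$ with unknown orientations}
\label{main}

The test builds the list of Proposition \ref{plist}, and applies (\ref{test}) on the unused scales $\cN=(\theta N,2\theta N]$. All results in this section refer to the Gaussian model (\ref{data}), with $d\geq2$ and under condition (\ref{class}).

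\begin{theorem}
\label{th1}
Let $T,N\to\infty$, fix $\eta\in(0,1)$, and let $a_{N}$ be given by (\ref{aN}).
\begin{itemize}
\item[(i)] If $a\leq(1-\eta)a_{N}$, then $\fR_{T,N}(a)-\fR_{T,0}(a)\to0$.
\item[(ii)] If $a\geq(1+\eta)a_{N}$ and $aT^{\beta}\to\infty$, then $\fR_{T,N}(a)\to0$.
\end{itemize}
In particular, if $T=o(D/\log N)$ and $D/\log N=o(T^{2\beta+1})$, then
$$
\fR_{T,N}((1-\eta)a_{N})\to1,\qquad\fR_{T,N}((1+\eta)a_{N})\to0.
$$
\end{theorem}

\noindent\textbf{Proof}. See Appendix \ref{C1}.

\begin{theorem}
\label{th2}
Let $T\to\infty$, let $N\geq2$ depend on $T$ in any way, and let $a^{*}_{T,N}$ be given by (\ref{rate}). Then $\fR_{T,N}(a)\to0$ if $a/a^{*}_{T,N}\to\infty$, and $\fR_{T,N}(a)\to1$ if $a/a^{*}_{T,N}\to0$.
\end{theorem}

\noindent\textbf{Proof}. See Appendix \ref{C2}.

\begin{remark}
\label{rem}
If the $u_{t}$ are known, the rate is $\max\{(TD)^{-\beta/(2\beta+1)},T^{-\beta}\}$. The upper bound is Proposition \ref{ptest} with $\cC=\{g^{*}\}$ and $\cN=(\theta N,N]$. The lower bound is (\ref{scalar}) below, applied to all $D+1$ coordinates, together with the case $\ell\geq T$ in Appendix \ref{C2}.
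\end{remark}

\subsection{Practical implementation}

The list in Proposition \ref{plist} is exponentially long. A cheaper procedure aligns only two frames. With $\cN=(\theta N,N]$ and $m$ as in (\ref{test}), it rejects $H_{0}$ when
\begin{equation}
\max_{\gamma\in\cG}\sum_{n\in\cN}\widehat{\sigma}_{n}^{-2}\langle Y_{n,1},\gamma Y_{n,1+m}\rangle>\frac{\kappa a\Delta}{2m}.
\label{pair}
\end{equation}
Given the matrices $\pi_{n}(\gamma)$, this takes a number of operations polynomial in $N$ and $T$. It replaces the exponent $\beta/(2\beta+1)$ of $D$ by $\beta/(2\beta+2)$. The second part of the next result shows that low--degree polynomials suffer the same loss.

\begin{theorem}
\label{th3}
Let $T,N\to\infty$ and $a\to0$.
\begin{itemize}
\item[(i)] If $aT^{\beta}\to\infty$ and $a(D/\log N)^{\beta/(2\beta+2)}\to\infty$, both error probabilities of (\ref{pair}) tend to zero.
\item[(ii)] Suppose that $aT^{\beta/(2\beta+1)}\to0$ and $a\leq D^{-\eta-\beta/(2\beta+2)}$, for a fixed $\eta>0$. There are $c>0$, a law $Q_{0}$ in $H_{0}$ and a law $Q_{1}$ in $H_{1}(a)$ such that
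$$
|E_{Q_{1}}f-E_{Q_{0}}f|\leq o(1)\,(\mathrm{Var}_{Q_{0}}f)^{1/2},
$$
uniformly over the polynomials $f$ of degree at most $a^{-c}$ in the data.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof}. See Appendix \ref{C3}.

\section{Final comments}
\label{final}

\begin{itemize}
\item[(i)] There are three regimes. If $D/\log N=O(T)$, the spatial mean attains the optimal rate. If $D/\log N$ lies between $T$ and $T^{2\beta+1}$ in order, the rate depends on the resolution and not on the length of the record. Beyond $T^{2\beta+1}$, the rate is the same as with known orientations.

\item[(ii)] The geometry enters (\ref{aN}) only through $D$ and $\dim G$. On $\mathbb{S}_{2}$, $D=N(N+2)$ and $\dim G=3$, so the threshold is $N^{2}\eps\sim6\log N$.

\item[(iii)] The lower bounds are minimax statements. A particular series with appreciable short--lag correlation at high degrees is much easier to align, as Case 1 in Appendix \ref{B3} shows. The upper bounds allow any $L_{\alpha}<1$. They thus include the range $L_{\alpha}>1/2$, which is explored numerically in \cite{RMC}.

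\item[(iv)] The constant in (\ref{aN}) is specific to the class (\ref{class}), and the tests use $a$, $\beta$, $L$ and $\kappa$. The circle and non--Gaussian series are not covered. Theorem \ref{th3}(ii) concerns polynomials. It is evidence of computational hardness, and not a proof of hardness for all algorithms.
\end{itemize}

\section*{Appendix. Proof of the results}
\appendix

\section{Proofs of the results in Section \ref{prel}}

\subsection{Proof of Lemma \ref{lchar}}
\label{A1}

(i) We have $\|\nabla f\|_{L^{2}}\leq Cn\|f\|_{L^{2}}$ for $f\in\mathcal{H}_{n}$, and the unit vectors of the Lie algebra of $G$ generate uniformly bounded vector fields. Integration along one--parameter subgroups gives the bound near $e$. Away from $e$ it follows from $\|\pi_{n}(g)-I\|\leq2$.

(ii) Theorem 7.32.2 in \cite{Szego} states that $P_{n}^{(\mathsf a,\mathsf b)}(\cos\vartheta)$ is $O(n^{\mathsf a})$ for $0\leq\vartheta\leq1/n$, and $O(n^{-1/2}\vartheta^{-\mathsf a-1/2})$ for $1/n\leq\vartheta\leq\pi/2$. Also $P_{n}^{(\mathsf a,\mathsf b)}(-x)=(-1)^{n}P_{n}^{(\mathsf b,\mathsf a)}(x)$, $P_{n}^{(\mathsf a,\mathsf b)}(1)\asymp n^{\mathsf a}$ and $|\varphi_{n}|\leq1$. Hence
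$$
|\varphi_{n}(x,y)|\leq C\Big(n\min_{z\in Z}d_{\mathbb M}(zx,y)\Big)^{-1/2}.
$$
Now $\chi_{n}(g)=\Gamma_{n}\int\varphi_{n}(x,gx)\,d\nu(x)$. Suppose that $|\chi_{n}(g)|>\delta\Gamma_{n}$. Then, for some $z\in Z$, we have $d_{\mathbb M}(zx,gx)\leq C_{\delta}/n$ on a set of measure at least $\delta/4$. On that set, $\|(\pi_{1}(g)-\pi_{1}(z))\iota(x)\|\leq C_{\delta}/n$.

For an operator $A$ on $\mathcal{H}_{1}$ with $\|A\|=1$, the function $\|A\iota(x)\|^{2}$ is analytic and not identically zero, so its zero set is null. By compactness there is $c_{\delta}>0$ with $\nu\{\|A\iota\|\leq c_{\delta}\}<\delta/4$ for all such $A$. Therefore $\dist(g,z)\leq C_{\delta}/(c_{\delta}n)$. \qed

\subsection{Proof of Lemma \ref{ldev}}
\label{A2}

Let $\Gamma_{\min}$ and $\Gamma_{\max}$ be the extreme dimensions in $\cN$. Since $d\geq2$, admissibility gives
\begin{equation}
\Gamma_{\max}\leq C_{\theta}\Gamma_{\min},\qquad|\cN|\leq C_{\theta}\Gamma_{\min}.
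\label{adm}
\end{equation}
By (\ref{class}), $|\rho_{n}(\tau)|\leq C\tau^{L_{\alpha}-1}$. Thus
$$
E(\lambda_{n}^{-1}-1)^{2}=\frac{2}{\Gamma_{n}T^{2}}\sum_{s,t}\rho_{n}(s-t)^{2}=o(1/\Gamma_{n}).
$$
Summing over $\cN$ and using (\ref{adm}) proves the first claim.

For a standard Gaussian vector $\zeta$ and a symmetric matrix $A$ (see Example 2.12 in \cite{BLM}),
\begin{equation}
P\left(|\zeta^{\top}A\zeta-\tr A|>2\|A\|_{\HS}\sqrt{x}+2\|A\|x\right)\leq2e^{-x},\qquad x>0.
\label{chaos}
\end{equation}
Let $\xi_{n}(g)$ be the variable $\sigma_{n}^{-2}\sum_{s<t}W_{st}\langle g_{s}Y_{n,s},g_{t}Y_{n,t}\rangle$ minus its mean. Then $\widehat{S}-\mu=\sum_{n}\lambda_{n}\xi_{n}$, so
\begin{equation}
|\widehat{S}(g)-\mu(g)|\leq\Big|\sum_{n}\xi_{n}(g)\Big|+\Big(\sum_{n}(\lambda_{n}-1)^{2}\Big)^{1/2}\Big(\sum_{n}\xi_{n}(g)^{2}\Big)^{1/2}.
\label{split}
\end{equation}
For fixed $g$ and $v\in\mathbb{R}^{\cN}$, (\ref{chaos}) shows that, with probability at least $1-2e^{-x}$,
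$$
\Big|\sum_{n}v_{n}\xi_{n}(g)\Big|\leq\varsigma\|W\|_{\HS}\Big(x\sum_{n}v_{n}^{2}\Gamma_{n}\Big)^{1/2}+\varsigma\|W\|\,x\max_{n}|v_{n}|.
$$
Take $v_{n}=1$, $x=H+\sqrt{H}$, and a union bound over $\cC$. The first term in (\ref{split}) is then at most $(\varsigma+o(1))\|W\|_{\HS}\sqrt{\Delta H}$.

Next take $x=2H+2|\cN|$, and let $v$ range over a $1/2$--net of the unit sphere with at most $5^{|\cN|}$ points. With probability tending to one,
$$
\max_{g\in\cC}\Big(\sum_{n}\xi_{n}(g)^{2}\Big)^{1/2}\leq2\varsigma\left(\|W\|_{\HS}\sqrt{\Gamma_{\max}x}+\|W\|x\right)\leq C_{\theta}\|W\|_{\HS}\sqrt{\Delta H}.
$$
The last step uses $\Gamma_{\max}|\cN|+|\cN|^{2}\leq C_{\theta}\Delta$, which follows from (\ref{adm}). By the first claim, the second term in (\ref{split}) is negligible. \qed

\subsection{Proof of Proposition \ref{ptest}}
\label{A3}

Condition on $(u_{t})$ and on the scales outside $\cN$. This fixes $\cC$ and $g^{*}$, and does not change the law of $X$ at the scales in $\cN$. We have $p_{m}\asymp T$, $\|W\|\leq2m$, $\|W\|_{\HS}^{2}\asymp Tm$ and $m\eps\asymp a^{2}$.

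Under $H_{0}$, we may take $\varsigma=1+2L\sum_{\tau\geq1}\tau^{-1-\beta}$, and $|\mu(g)|\leq(1+o_{P}(1))\kappa a\Delta p_{m}/8$ for every $g$. Lemma \ref{ldev} applies with $H=c_{0}T\Delta\eps$, because $m\eps\to0$. It bounds the deviation by $C\sqrt{c_{0}}\,a\Delta T$. For small $c_{0}$, the rejection probability tends to zero.

Under $H_{1}(a)$, put $y_{n}=\alpha(n)m^{\alpha(n)}\geq a$. For $\tau\geq m$,
\begin{equation}
\tfrac{7}{8}\kappa\alpha(n)\tau^{\alpha(n)-1}\leq\rho_{n}(\tau)\leq C\alpha(n)\tau^{\alpha(n)-1}.
\label{far}
\end{equation}
By (\ref{near}), the characters in $\mu(g^{*})$ are at least $3\Gamma_{n}/4$. Therefore
$$
\mu(g^{*})\geq\left(\tfrac{21}{32}-o_{P}(1)\right)\overline{\mu},\qquad\overline{\mu}:=\kappa p_{m}\sum_{n\in\cN}\Gamma_{n}y_{n}\geq\kappa a\Delta p_{m}.
$$
In view of (\ref{split}) and the independence of the scales, it suffices to show that $\sum_{n}\mathrm{Var}\,\xi_{n}(g^{*})=o(\overline{\mu}^{2})$.

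Let $r_{n}(\tau)=|\rho_{n}(\tau)|\,\mathbb{I}\{|\tau|<T\}$ and $b(\tau)=\mathbb{I}\{m\leq|\tau|<2m\}$. A Gaussian form $x^{\top}Ax/2$ with covariance $\Sigma$ has variance at most $\|A\Sigma\|_{\HS}^{2}$. Bounding each block of $A\Sigma$ by the triangle inequality gives $\mathrm{Var}\,\xi_{n}\leq\Gamma_{n}T\|b*r_{n}\|_{\ell^{2}}^{2}$. With $L'=\max(L_{\alpha},3/4)$, (\ref{class}) and (\ref{far}) yield
$$
\sum_{|\tau|<m}r_{n}(\tau)\leq Cm^{\alpha(n)}\leq C(1+y_{n}\log m),\qquad
\sum_{|\tau|\geq m}r_{n}(\tau)^{2}\leq\frac{Cy_{n}^{2}}{m}\left(\frac{T}{m}\right)^{2L'-1}.
$$
Young's inequality, applied to these two parts, gives
$$
(\mathrm{Var}\,\xi_{n})^{1/2}\leq C\sqrt{\Gamma_{n}Tm}+C\,T\Gamma_{n}y_{n}\,(\Gamma_{n}T/m)^{L'-1}\log m.
$$
By (\ref{adm}) and $T\Delta\eps\to\infty$, we have $\Gamma_{n}T/m\geq c_{\theta}(\Delta T/m)^{1/2}\geq c_{\theta}m^{\beta}$. The second terms thus add up to $o(\overline{\mu})$. The squares of the first terms add up to $C\Delta Tm\leq C\overline{\mu}^{2}/(T\Delta\eps)=o(\overline{\mu}^{2})$.

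For the last assertion take $\cN=\{0\}$. Then $\widehat{S}(g)$ does not depend on $g$, so any singleton list gives the same test as $\{g^{*}\}$. Also $T\eps\to\infty$ implies $\ell=o(T)$. \qed

\section{Proofs of the results in Section \ref{LRD}}

\subsection{Proof of Lemma \ref{lmom}}
\label{B1}

Since $N^{2}\leq CD\leq C\ell/\eps$, we have $N\eps\leq C(\ell\eps)^{1/2}\leq C\ell^{-\beta}$. Hence $TN\eps^{2}\leq C\ell^{-\beta}$. We use the martingale Rosenthal inequality (see \cite{Hitczenko}): for martingale differences $z_{t}$ and $p\geq2$,
$$
\Big\|\sum_{t}z_{t}\Big\|_{p}\leq Cp\left[\Big\|\Big(\sum_{t}E(z_{t}^{2}\mid\mathcal{F}_{t-1})\Big)^{1/2}\Big\|_{p}+\Big\|\max_{t}|z_{t}|\Big\|_{p}\right].
$$
Given $h_{t}$, the terms of $\phi_{t}$ are independent and centered. By (\ref{w}) they are bounded by $CD\eps/\ell\leq C\ell^{-\eta}$, and by (\ref{chi}) their total variance is at most $N\eps^{2}$. Thus $\|\phi_{t}\|_{p}\leq Cp(\ell^{-\beta/2}+\ell^{-\eta})$.

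The $\phi_{t}$ are themselves martingale differences. By (\ref{chi}) and Minkowski's inequality, their conditional variances are at most $N\eps^{2}$. A second application gives
$$
\|F_{1}\|_{p}\leq Cp^{2}T^{1/p}(\ell^{-\beta/2}+\ell^{-\eta}).
$$
Take $c=\min(\beta/2,\eta)/4$ and $p=\ell^{c}$. Then $T^{1/p}\to1$, since $T\leq C\ell^{2\beta+1}$. The first claim follows for this $p$, and hence for all smaller $p$.

Regard $K$ as a vector of $\mathbb{H}\otimes\mathbb{H}$. The operator $\Pi=E_{h}h^{\otimes2k}$ is an orthogonal projection of $\mathbb{H}^{\otimes2k}$, it commutes with permutations of the factors, and
\begin{equation}
E_{h}F_{1}^{k}=\|\Pi K^{\otimes k}\|^{2}.
\label{proj}
\end{equation}
For $k=2p$ there is a permutation $U$ of the factors with $F_{2}^{p}=\langle K^{\otimes k},U(K^{h})^{\otimes k}\rangle$. So $E_{h}F_{2}^{p}=\langle\Pi K^{\otimes k},U\Pi K^{\otimes k}\rangle\leq E_{h}F_{1}^{2p}$. \qed

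\subsection{Proof of Proposition \ref{plow}}
\label{B2}

The assumptions and $N^{2}\leq CD$ give $\log T+\log N\leq C\log\ell$. Consequently Lemma \ref{lmom} applies, and
\begin{equation}
\|K\|\leq C\ell^{-\beta}\log\ell,\quad\|K\|^{2}\log N\to0,\quad TD\eps^{2}\leq C\log N,\quad N^{3/2}\eps\to0.
\label{small}
\end{equation}

\noindent\emph{Step 1. Three inequalities.} Let $\Lambda_{A}$ be the density of $\mathrm{N}(0,I+A)$ with respect to $P_{0}$. If $\|A\|,\|A'\|\leq1/2$, then $E_{0}[\Lambda_{A}\Lambda_{A'}]=\det(I-AA')^{-1/2}$. Expanding the logarithm,
\begin{eqnarray}
\log E_{0}[\Lambda_{A}\Lambda_{A'}]&\leq&\tfrac12\tr(AA')+\tfrac14\tr((AA')^{2})+\|AA'\|\,\|AA'\|_{\HS}^{2}\label{det1}\\
&\leq&\tfrac12\tr(AA')+\|AA'\|_{\HS}^{2}.\label{det2}
\end{eqnarray}

Put $x_{0}=\frac12\log N+2$. Let $\psi_{t}=\sum_{s<t}v_{st}\chi(h_{s}^{-1}h_{t})$, with nonrandom $v_{st}\geq0$ and $\sum_{s}v_{st}\leq C\eps$. For all real $y$, $e^{\min(y,x_{0})}\leq1+y+e^{x_{0}}y^{2}$. Integrate $h_{T},h_{T-1},\dots$ in turn, using (\ref{chi}). This gives
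\begin{equation}
E_{h}\exp\sum_{t}\min(\psi_{t},x_{0})\leq(1+CN^{3/2}\eps^{2})^{T}=1+o(1).
\label{seq}
\end{equation}

The blocks of $K^{2}$ are scalar multiples of the identity. Let $w'_{st}$ be the squares of these scalars. Then
\begin{equation}
\|KK^{h}\|_{\HS}^{2}=\sum_{s,t}w'_{st}\chi(h_{s}^{-1}h_{t}),\qquad w'_{tt}\leq4\eps^{2},\qquad\sum_{s}w'_{st}\leq2\|K\|^{2}\eps=o(1/D).
\label{wp}
\end{equation}
The truncation in (\ref{seq}) is inactive for bounded multiples of these weights. Hence, uniformly in $0\leq z\leq2$,
\begin{equation}
E_{h}\exp(z\|KK^{h}\|_{\HS}^{2})\leq(1+o(1))\exp(4zTD\eps^{2}).
\label{hs}
\end{equation}

\noindent\emph{Step 2. Clusters.} By passing to subsequences, we may assume that $D\eps\leq1$ for all $T$, or that $D\eps>1$ for all $T$. In the first case, declare that no $h$ has clusters, and note that $\phi_{t}\leq1$. In the second case $N\to\infty$, and we proceed as follows.

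Fix a small $\delta>0$. Apply Lemma \ref{lchar}(ii) to $n\geq\delta N$, and bound $|\chi_{n}|$ by $\Gamma_{n}$ for smaller $n$. We obtain $R$, depending on $\delta$, such that $|\chi(g)|\leq C\delta D$ when $\dist(g,Z)>R/N$. Given $h$, call $s$ a \emph{neighbour} of $t$ if
$$
|s-t|\leq\ell/\delta^{2}\quad\mbox{and}\quad\dist(h_{s}^{-1}h_{t},Z)\leq R/N.
$$
As long as some $t$ has at least $\delta\ell$ neighbours not yet assigned to a cluster, take the first such $t$ and make those neighbours a new cluster. The resulting family of disjoint sets is the \emph{pattern} of $h$. Let $B$ be its union.

When the procedure stops, every $t$, inside or outside $B$, has fewer than $\delta\ell$ neighbours outside $B$. Using (\ref{w}) for these neighbours and for the lags beyond $\ell/\delta^{2}$,
\begin{equation}
\sum_{s\notin B}w_{t-s}|\chi(h_{s}^{-1}h_{t})|\leq C\delta D\eps\leq\frac{\eta}{4}\log N\qquad\mbox{for every }t,
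\label{free}
\end{equation}
where the last inequality fixes $\delta$.

A pattern with $|B|=b$ has at most $b/(\delta\ell)$ clusters, each of diameter at most $2\ell/\delta^{2}$. There are at most $T2^{2\ell/\delta^{2}}$ choices for one cluster, and $\log T=o(\ell)$. So there are at most $e^{C_{\delta}b}$ patterns with $|B|=b$.

Say that $h$ \emph{fits} a pattern if $\dist(h_{s}^{-1}h_{t},Z)\leq2R/N$ whenever $s$ and $t$ lie in one of its clusters. Each $h$ fits its own pattern. Fitting depends only on $(h_{t})_{t\in B}$. Conditioning on one $h_{t}$ in each cluster shows that it has probability at most
\begin{equation}
(C_{\delta}N^{-q})^{b-b/(\delta\ell)}=N^{-(q-o(1))b}.
\label{fit}
\end{equation}

\noindent\emph{Step 3. Truncation.} Write $\Lambda=\Lambda_{K}$ and $P=\mathrm{N}(0,I+K)$. Let $\Lambda^{B}$ be the likelihood ratio of $P$ to $P_{0}$ for the frames in $B$ alone, and $K_{BB}$ the corresponding block of $K$. Define
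$$
\Omega=\left\{\log\Lambda^{B}\leq(1-\eta/2)q|B|\log N\ \mbox{ for the union $B$ of every nonempty pattern}\right\}.
$$
If there are no clusters, $\Omega$ is the whole space.

Under $P$, $\log\Lambda^{B}$ is distributed as $\frac12\zeta^{\top}K_{BB}\zeta-\frac12\log\det(I+K_{BB})$, with $\zeta$ standard Gaussian. Since $\tr K_{BB}=0$ and $\|K_{BB}\|_{\HS}^{2}\leq2bD\eps$, its mean is at most
$$
\left(\tfrac14+o(1)\right)\|K_{BB}\|_{\HS}^{2}\leq(1-\eta+o(1))qb\log N.
$$
By (\ref{chaos}), the constraint for $B$ fails with probability at most $2N^{-cb}$. Summing over patterns gives $P(\Omega)\to1$.

Let $\overline{\Lambda}=d\overline{P}/dP_{0}$ and $\widetilde{\Lambda}(x)=E_{h}[(\mathbb{I}_{\Omega}\Lambda)(h^{-1}x)]$. Then $\widetilde{\Lambda}\leq\overline{\Lambda}$ and $E_{0}\widetilde{\Lambda}=P(\Omega)\to1$. By the invariance of $P_{0}$ and $\overline{\Lambda}$,
$$
E_{0}\widetilde{\Lambda}^{2}\leq E_{0}[\widetilde{\Lambda}\,\overline{\Lambda}]=E_{h}V(h),\qquad V(h):=E_{0}[\mathbb{I}_{\Omega}\Lambda\Lambda_{K^{h}}].
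$$
It suffices to prove that $E_{h}V\leq1+o(1)$. Indeed, this gives $E_{0}(\widetilde{\Lambda}-1)^{2}\to0$, and hence $E_{0}|\overline{\Lambda}-1|\to0$.

\medskip

\noindent\emph{Step 4. Configurations without clusters.} For these $h$, Step 2 gives $2\phi_{t}\leq x_{0}$ for all $t$. By (\ref{det1}) and H\"older's inequality, their contribution to $E_{h}V$ is at most
$$
\Big(E_{h}e^{\sum_{t}\min(2\phi_{t},x_{0})}\Big)^{1/2}\Big(E_{h}e^{F_{2}}\Big)^{1/4}\Big(E_{h}e^{4\|K\|^{2}\|KK^{h}\|_{\HS}^{2}}\Big)^{1/4}.
$$
The first and third factors are at most $1+o(1)$, by (\ref{seq}), (\ref{hs}) and (\ref{small}).

Since $F_{2}\leq\|KK^{h}\|_{\HS}^{2}$, (\ref{hs}) also gives $E_{h}e^{2F_{2}}\leq\ell^{C}$. By Lemma \ref{lmom} and Markov's inequality, $F_{2}>\ell^{-c}$ has probability at most $\ell^{-cp}$, for every fixed even $p$. The Cauchy--Schwarz inequality yields
$$
E_{h}e^{F_{2}}\leq\exp(\ell^{-c})+\ell^{(C-cp)/2},
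$$
which is $1+o(1)$ for large $p$.

\medskip

\noindent\emph{Step 5. Configurations with clusters.} Fix a nonempty pattern, so that $b\geq\delta\ell\to\infty$, and let $h$ have this pattern. On $\Omega$,
$$
\Lambda\leq N^{(1-\eta/2)qb}\,\Lambda/\Lambda^{B}.
$$
The ratio $\Lambda/\Lambda^{B}$ is the density of the Gaussian law under which the frames in $B$ are white noise, and the other frames have their conditional law under $P$. Thus $\Lambda/\Lambda^{B}=\Lambda_{A}$, where
$$
A=K-J^{\top}K_{BB}J,\qquad J=(I\ \ M),\qquad M=(I+K_{BB})^{-1}K_{BB^{c}}.
$$
Here $\|A\|+\|M\|\leq C\|K\|$, and $\|K_{BB}\|_{\HS}^{2}+\|M\|_{\HS}^{2}\leq Cb\log N$. Extend $K_{BB}$ by zero. The trace norm of $J^{\top}K_{BB}J-K_{BB}$ is at most
$$
2\|K_{BB}\|_{\HS}\|M\|_{\HS}+\|K\|\,\|M\|_{\HS}^{2}\leq Cb\log N.
$$
Since $\|K^{h}\|\to0$, it follows that $\tr(AK^{h})=\tr((K-K_{BB})K^{h})+o(b\log N)$. Applying (\ref{free}) to each $t\in B$,
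$$
\tfrac12\tr(AK^{h})\leq\left(\frac{\eta}{4}+o(1)\right)b\log N+\sum_{s<t,\ s,t\notin B}w_{t-s}\chi(h_{s}^{-1}h_{t}).
$$
Also $\|AK^{h}\|_{\HS}^{2}\leq2\|KK^{h}\|_{\HS}^{2}+o(b\log N)$. By (\ref{wp}) and (\ref{small}),
$$
\|AK^{h}\|_{\HS}^{2}\leq o(b\log N)+4\sum_{s<t,\ s,t\notin B}w'_{st}\chi(h_{s}^{-1}h_{t}).
$$

Define $\psi_{t}$ with weights $v_{st}=w_{t-s}+4w'_{st}$ for $s,t\notin B$, and $v_{st}=0$ otherwise. By (\ref{free}) and (\ref{wp}), $\psi_{t}\leq x_{0}$. Now (\ref{det2}) gives
$$
V(h)\leq N^{[(1-\eta/2)q+\eta/4+o(1)]b}\,\exp\sum_{t}\min(\psi_{t},x_{0}).
$$
The last factor depends only on $(h_{t})_{t\notin B}$, so it is independent of the event that $h$ fits the pattern. By (\ref{seq}) and (\ref{fit}), the pattern contributes at most $N^{-(\eta/4-o(1))b}$ to $E_{h}V$, with $o(1)$ uniform over patterns. The total contribution is at most
$$
\sum_{b\geq1}e^{C_{\delta}b}N^{-(\eta/4-o(1))b}\to0.
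$$
Together with Step 4, this proves that $E_{h}V\leq1+o(1)$. \qed

\subsection{Proof of Proposition \ref{plist}}
\label{B3}

Since $D\eps\geq1$, we have $N\geq\ell^{c}\to\infty$. Let $\mathcal{T}$ be the set of scales in $(2\theta N,N]$, and put $k=\lceil\ell/\theta^{2}\rceil=o(T)$.

\medskip

\noindent\emph{The list.} A \emph{decoder} is a set of scales $\cN$ with weights $v_{1},\dots,v_{k}$, of one of two kinds:
\begin{itemize}
\item $\cN=\{n\}$ with $n\in\mathcal{T}$, one weight equal to $\pm1$, and the others zero;
\item $\cN=\mathcal{T}$ and $v_{\tau}=\rho^{a}(\tau)$.
\end{itemize}
There are at most $2Nk+1$ decoders. Given a decoder, $g\in\cG^{T}$ and $t>k$, let $\widehat{\gamma}_{t}$ maximize over $\gamma\in\cG$ the score
\begin{equation}
\sum_{n\in\cN}\widehat{\sigma}_{n}^{-2}\sum_{\tau=1}^{k}v_{\tau}\langle g_{t-\tau}Y_{n,t-\tau},\gamma Y_{n,t}\rangle,
\label{score}
\end{equation}
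with ties broken in a fixed order. With $R_{\theta}$ from Lemma \ref{lchar}(ii), put $r=R_{\theta}/(\theta N)$. Call $t$ \emph{confirmed} if $t>k$ and $\dist(\widehat{\gamma}_{t}g_{t}^{-1},Z)\leq r+\theta/N$. Let $\cC$ consist of those $g$ for which, for some decoder, at most $\delta T$ times are not confirmed.

For given data, $\widehat{\gamma}_{t}$ depends only on $g_{1},\dots,g_{t-1}$. So there are at most $C_{\theta}$ choices of $g_{t}$ at a confirmed time, and
$$
|\cC|\leq(2Nk+1)\,2^{T}C_{\theta}^{T}\,|\cG|^{\delta T}.
$$
This is the required bound on the size.

\medskip

\noindent\emph{The true alignment.} Condition on $(u_{t})$, and take $g=g^{*}$. We show that each $t>k$ is confirmed with probability $1-o(1)$, uniformly in $t$, for a decoder that depends only on the $\rho_{n}$. Markov's inequality and $k=o(T)$ then give $P(g^{*}\in\cC)\to1$.

Call $\gamma$ \emph{wrong} if $\dist(\gamma u_{t},Z)>r$. If $g_{t}^{*}$ has a higher score than every wrong $\gamma$, then $t$ is confirmed. The score (\ref{score}) is a statistic $\widehat{S}$ with $\|W\|_{\HS}^{2}=2\sum_{\tau}v_{\tau}^{2}$. The decoder chosen below has $v_{\tau}\rho_{n}(\tau)\geq0$ for all $\tau$ and $n\in\cN$. Put
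$$
\mu_{0}=\sum_{n\in\cN}\lambda_{n}\Gamma_{n}\sum_{\tau\leq k}v_{\tau}\rho_{n}(\tau).
$$
By (\ref{near}) and Lemma \ref{lchar}(ii), the centering of the score is at least $(1-C\theta)\mu_{0}$ at $g_{t}^{*}$, and at most $C\theta\mu_{0}$ at every wrong $\gamma$.

Apply Lemma \ref{ldev} to all $\gamma\in\cG$ with $H=(q+o(1))\log N$, and to $g_{t}^{*}$ alone with $H=\sqrt{\log N}$. This is allowed because $\Delta\geq c_{\theta}N$. It therefore suffices to show that, for a fixed $\eta'>0$ and with probability tending to one,
\begin{equation}
(1-2C\theta)\mu_{0}\geq(1+\eta')\,\varsigma\Big(2q\Delta\log N\sum_{\tau}v_{\tau}^{2}\Big)^{1/2}.
\label{goal}
\end{equation}

\noindent\emph{Case 1.} Suppose that $|\rho_{n}(\tau)|\geq N^{-1/4}$ for some $n\in\mathcal{T}$ and $1\leq\tau\leq k$. Use the decoder of the first kind with this scale, lag and sign. Only two times are involved, so we may take $\varsigma=2$. The left side of (\ref{goal}) is at least $c\Gamma_{n}N^{-1/4}$, and the right side is $O(\sqrt{\Gamma_{n}\log N})$. Since $\Gamma_{n}\geq c_{\theta}N$, (\ref{goal}) holds.

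\medskip

\noindent\emph{Case 2.} Suppose that $|\rho_{n}(\tau)|<N^{-1/4}$ for all such $n$ and $\tau$. Then $\alpha(n)<(\log\ell)^{-2}$ on $\mathcal{T}$. Otherwise, at the lag $\tau=\lceil(2L(\log\ell)^{2}/\kappa)^{1/\beta}\rceil\leq k$, (\ref{class}) would give $\rho_{n}(\tau)\geq(\log\ell)^{-C}\geq N^{-1/4}$. Splitting the lags at $N^{1/8}$ and using (\ref{class}) again,
$$
\sum_{\tau=1}^{k}|\rho_{n}(\tau)|\leq N^{-1/8}+CN^{-\beta/8}+C\alpha(n)\log k=o(1).
$$
So we may take $\varsigma=1+o(1)$.

Use the decoder of the second kind. We have $(1-C\theta)D\leq\Delta\leq D$, and $(1-C\theta)\eps\leq\sum_{\tau}v_{\tau}^{2}\leq\eps$ by (\ref{w}). By (\ref{dom}), the sign condition holds and $\mu_{0}\geq(1-C\theta-o_{P}(1))D\eps$. The right side of (\ref{goal}) is at most $(1+\eta'+o(1))D\eps/\sqrt{1+\eta}$. Thus (\ref{goal}) holds when $\theta$ and $\eta'$ are small enough in terms of $\eta$. \qed

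\section{Proofs of the results in Section \ref{main}}

\subsection{Proof of Theorem \ref{th1}}
\label{C1}

(i) Here $a\to0$, and clearly $\fR_{T,N}\leq\fR_{T,0}$. By passing to subsequences, we may assume that $T\eps\to\infty$ or that $T\eps=O(1)$. In the first case both risks tend to zero, by Proposition \ref{ptest}.

In the second case, Proposition \ref{plow} applies, by (\ref{eps}). Given a test $\Psi$ based on all the data, form a test based on the spatial means by simulating the other scales from $P_{0}$. Its maximal type I error is at most that of $\Psi$. Its maximal type II error exceeds that of $\Psi$ by at most the total variation distance between $\overline{P}$ and $P_{0}$. Hence $\fR_{T,0}(a)\leq\fR_{T,N}(a)+o(1)$.

(ii) By monotonicity we may decrease $a$ so that $a\to0$, keeping both assumptions. Then $\ell=o(T)$, and $D\eps\geq2(1+\eta)q\log N$ for large $T$, by (\ref{eps}). Take $\theta$ from Proposition \ref{plist}, and $\cN=(\theta N,2\theta N]$. Then $\Delta\eps\geq c_{\theta}\log N$. For small $\delta$, the list of Proposition \ref{plist} satisfies $\log|\cC|\leq c_{0}T\Delta\eps$. Proposition \ref{ptest} concludes.

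For the last assertion, $D/\log N=o(T^{2\beta+1})$ means that $a_{N}T^{\beta}\to\infty$, so (ii) applies. The condition $T=o(D/\log N)$ means that $T\eps\to0$ at $a=(1-\eta)a_{N}$. Let $\Lambda_{(0)}$ be the likelihood ratio, against white noise, of a scalar series with autocorrelation $\rho^{a}$. Write its correlation matrix as $I+K_{(0)}$. Since $\|K_{(0)}\|_{\HS}^{2}\leq2T\eps$,
\begin{equation}
E_{0}\Lambda_{(0)}^{2}=\det(I-K_{(0)}^{2})^{-1/2}\leq e^{2T\eps}\qquad\mbox{if }T\eps\leq1/4.
\label{scalar}
\end{equation}
Thus $\fR_{T,0}(a)\to1$, and (i) applies. \qed

\subsection{Proof of Theorem \ref{th2}}
\label{C2}

Let $a/a^{*}_{T,N}\to\infty$. By monotonicity, assume that $a\to0$. Then $\ell=o(T)$ and $(T+D/\log N)\eps\to\infty$. Along subsequences, either $T\eps\to\infty$ and Proposition \ref{ptest} applies, or $D\eps/\log N\to\infty$. In the latter case $N\to\infty$, and Theorem \ref{th1}(ii) applies.

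Let $a/a^{*}_{T,N}\to0$, and compare white noise with the alternative that has autocorrelation $\rho^{a}$ at every scale. Along subsequences, either $\ell\geq T$ or $(T+D/\log N)\eps\to0$. In the first case $\rho^{a}$ vanishes at all nonzero observed lags, so the two laws of the data coincide. In the second case their total variation distance tends to zero, by (\ref{scalar}) and Proposition \ref{plow}. \qed

\subsection{Proof of Theorem \ref{th3}}
\label{C3}

(i) We have $m=o(T)$. Lemma \ref{ldev} applies to the times $1$ and $1+m$, with $\varsigma=2$ and $H=(q+o(1))\log N$. The deviation in (\ref{pair}) is $O(\sqrt{\Delta\log N})$, uniformly in $\gamma$. This is $o(a\Delta/m)$, since $a^{2+2/\beta}D/\log N\to\infty$.

Under $H_{0}$, every centering is at most $(1/8+o_{P}(1))\kappa a\Delta/m$. Under $H_{1}(a)$, take $\gamma\in\cG$ nearest to $u_{1}u_{1+m}^{-1}$. By (\ref{far}) and Lemma \ref{lchar}(i), its centering is at least $(21/32-o_{P}(1))\kappa a\Delta/m$. Both errors thus tend to zero.

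(ii) Let $Q_{0}$ and $Q_{1}$ be the two laws compared in Appendix \ref{C2}, so that $dQ_{1}/dQ_{0}=\Lambda_{(0)}\overline{\Lambda}$. The assumptions give $T\eps\to0$, and $D\eps\leq\ell^{1-\eta'}$ for some $\eta'>0$. So Lemma \ref{lmom} applies.

Under $\mathrm{N}(0,I+A)$, the mean of $\exp(\langle v,x\rangle-\|v\|^{2}/2)$ is $\exp(\langle v,Av\rangle/2)$. Hence $\Lambda_{A}$ has no odd Wiener chaos components, and its component of order $2k$ is $I_{2k}(A^{\otimes k})/(2^{k}k!)$. Here $I_{2k}$ is the multiple Wiener integral, which satisfies $E_{0}I_{2k}(v)^{2}\leq(2k)!\|v\|^{2}$. Take $A=K^{h}$ and average over $h$. By (\ref{proj}) and Lemma \ref{lmom}, the component of order $2k$ of $\overline{\Lambda}$ has squared norm at most
$$
\frac{(2k)!}{4^{k}(k!)^{2}}\|\Pi K^{\otimes k}\|^{2}\leq E_{h}F_{1}^{k}\leq\ell^{-ck},\qquad1\leq k\leq\ell^{c}.
$$
The projection of $\overline{\Lambda}$ on the polynomials of degree at most $\ell^{c}$ therefore has squared norm $1+o(1)$. By independence and (\ref{scalar}), the same holds for $\Lambda_{(0)}\overline{\Lambda}$. Its constant component is $1$, so the Cauchy--Schwarz inequality gives the stated bound. Finally, $\ell\asymp a^{-1/\beta}$ gives the stated degree, with a new constant $c$. \qed

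\end{document}
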